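# The size of the randomized experiment hidden in an observational study

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Matching and covariate balancing aim to recover a randomized experiment from observational data. We determine how large that experiment can be when there are $d$ continuous covariates, the propensity score is unknown with Hölder smoothness $s<d/2$, and nothing is assumed about the outcomes. From $N$ units, an experiment of size $k$ with an asymptotically known assignment law can be recovered if and only if $k=o(N^\kappa)$, where $\kappa=4s/(d+2s)$ for $s\le1$ and $\kappa=2(s+1)/(d+2)$ for $s>1$. The optimal procedure uses balancing weights to decide which close pairs to discard. No design-based test of any kind detects effects of smaller order than this experiment does. When $s>1$, procedures that resample the whole assignment vector, such as conditional permutation tests, are limited to a strictly smaller exponent, which we also determine.

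*Some key words*: Conditional permutation test; Covariate balance; Design-based inference; Matching; Minimax rate.

## 1. INTRODUCTION

Rubin (2007) argued that an observational study should be designed, without access to outcomes, to resemble a randomized trial, and King & Nielsen (2019) describe matching as a search for an experiment hidden in the data. Wong & Chan (2018) pursued this aim by balancing a whole Sobolev space of covariate functions. They obtained root-$N$ estimation when the outcome regression has more than $d/2$ derivatives. Randomization itself gives more: the law of the assignment is known, so inference needs no outcome model. This raises the question of how much actual randomization balancing can recover, especially when there are fewer than $d/2$ derivatives. Some restriction is unavoidable (Shah & Peters, 2020), and since the outcomes are to be unrestricted, we place it on the propensity score.

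Several procedures supply an approximate assignment law. Rosenbaum (1984) conditioned on the sufficient statistic of a logistic model, and Barber & Janson (2022) and Bhaduri et al. (arXiv:2511.05281) used approximately sufficient statistics in parametric models. Permuting within matched pairs can be invalid when matches are inexact (Guo & Rothenhäusler, 2023); Kim et al. (2022) and Jin (arXiv:2610.10873) gave conditions under which particular binned or matched tests are valid. Berrett et al. (2020) and Pimentel & Huang (2024) tilted the permutation law by an estimated propensity score. These works analyse given procedures. To our knowledge, the size of the largest experiment recoverable by an arbitrary procedure has not been determined.

We find its exact order for every $s<d/2$. For $s\le1$, matching close pairs is optimal. For $s>1$, a polynomially larger paired experiment is obtained by discarding pairs with probabilities computed from balancing weights. The size of this experiment also governs the power of all design-based tests, so it measures what the study is worth in randomized units. Finally, we find the optimal exponent for procedures that discard nothing. It is strictly smaller when $s>1$, so an optimal procedure has to ignore the treatments of some units.

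## 2. RECOVERING AN EXPERIMENT BY COVARIATE BALANCING

### 2·1. *Preliminaries*

The units $\{X_i,T_i,Y_i(1),Y_i(0)\}$ $(i=1,\ldots,N)$ are independent and identically distributed, with $X_i\in[0,1]^d$ and $T_i\in\{0,1\}$. Treatment is independent of the potential outcomes given the covariates, and $Y_i=Y_i(T_i)$ is observed. We write $X$ and $T$ for the arrays of all covariates and all treatments.

Let $\pi$ be the propensity score and $g=\log\{\pi/(1-\pi)\}$. With $\ell=\lceil s\rceil-1$, put
$$
\|g\|_s=\max_{|\alpha|\le\ell}\|\partial^\alpha g\|_\infty+\max_{|\alpha|=\ell}\sup_{x\ne y}\frac{|\partial^\alpha g(x)-\partial^\alpha g(y)|}{|x-y|^{s-\ell}} .
$$
The model is $\mathcal G=\{g:\|g\|_s\le L\}$ for a fixed $L>0$. In particular $\eta\le\pi\le1-\eta$, where $\eta=1/(1+e^L)$.

A *reconstruction* consists of a record $S$ generated from $(X,T)$ and external randomness, a set of retained units $A=A(X,S)$, and a law $Q=Q(\cdot\mid X,S)$ on $\{0,1\}^A$. None of these may use $g$ or the outcomes. The analyst treats $T_A=(T_i:i\in A)$ as if it had been drawn from $Q$. The *error* is
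$$
e_N=\sup_{g\in\mathcal G}e(g),\qquad e(g)=E_g\big[d_{\rm TV}\{\mathrm{pr}_g(T_A\in\cdot\mid X,S),\,Q\}\big], \tag{1}
$$
where $d_{\rm TV}$ is total variation distance. Conditioning also on the potential outcomes does not change the law of $T_A$. Hence any test or confidence set that has error rate $\alpha$ under $Q$, for all fixed potential outcomes, has error rate at most $\alpha+e_N$ in the observational study.

The choice $S=T$ has no error but leaves nothing random. To measure the remaining randomness, draw $T^*$ from $Q$, independently of $T$ given $(X,S)$, and let
$$
D=\#\{i\in A:T_i^*\ne T_i\}.
$$
A sequence of reconstructions has *size* $k_N$ if $\inf_{g\in\mathcal G}\mathrm{pr}_g(D\ge k_N)\to1$. A paired experiment with $k$ pairs has $D$ close to $k$.

Throughout, $\lambda=\log N$, and $c,C$ denote positive constants that do not depend on $N$ or $g$. Side lengths are rounded down to powers of $1/2$ unless stated otherwise. A $\gamma$-cube is a dyadic cube of side $\gamma$.

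### 2·2. *Construction of the method*

Suppose first that $s>1$. Divide a cube into $K^d$ congruent subcubes. A *stencil* of the cube is a set of units with one member in each subcube. For $x$ in the cube, let the weights $w_l(x)$ on a stencil minimize $\sum_lw_l^2$ subject to
$$
\sum_l w_l\,p(X_l)=p(x)\quad\text{for all polynomials $p$ of degree at most $\ell$}.
$$
These are signed minimum-variance balancing weights, in the spirit of Zubizarreta (2015), with a single point as the target. Put $\hat\pi(x)=\sum_lw_l(x)T_l$ and $b(x)=E\{\hat\pi(x)\mid X\}-\pi(x)$.

PROPOSITION 1. *There is an integer $K=K(d,s)$ such that the weights exist for every stencil of every $\gamma$-cube and, for $x,y$ in the cube,*
$$
|\hat\pi(x)|\le C,\quad |\hat\pi(x)-\hat\pi(y)|\le C|x-y|/\gamma,\quad |b(x)|\le C\gamma^s,\quad |b(x)-b(y)|\le C|x-y|\gamma^{s-1}.
$$

Call the first $\lfloor N/2\rfloor$ units candidates and the others helpers. All stencils below consist of helpers. For a target size $k$ and a large constant $c_0$, set
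$$
r=(c_0k/N^2)^{1/d},\qquad h=N^{-1/d},\qquad H=(\lambda^3/N)^{1/d},\qquad m=\lceil\lambda^2\rceil .
$$

*Step 1.* Call an $H$-cube usable if it has $2m$ disjoint stencils and contains an $h$-cube that holds both a stencil of its own and two candidates $i,j$ in a common $r$-cube. Using only $X$, fix one such configuration in each usable cube.

*Step 2.* Compute $\hat u=\hat\pi(X_i)-\hat\pi(X_j)$ from the stencil of the $h$-cube. Let $\tilde\pi_i$ be the average of $\hat\pi(X_i)$ over $m$ stencils of the $H$-cube, truncated to $[\eta/2,1-\eta/2]$. Obtain $\tilde\pi_j$ likewise from the other $m$ stencils, and put $\hat v=\tilde\pi_i(1-\tilde\pi_j)+\tilde\pi_j(1-\tilde\pi_i)$.

*Step 3.* Discard the pair if $T_i=T_j$. Otherwise accept it with probability
$$
\{\hat v-(T_i-T_j)\hat u\}/2. \tag{2}
$$

*Step 4.* Let $S$ list the accepted pairs, without saying which member is treated. Retain the first $2k$ of them, or all if there are fewer. Let $Q$ assign treatment within the retained pairs by independent fair coins.

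To understand (2), write $\pi_i=\pi(X_i)$, $u=\pi_i-\pi_j$ and $v=\pi_i(1-\pi_j)+\pi_j(1-\pi_i)$. The two discordant assignments have probabilities $(v\pm u)/2$. Conditionally on $X$, therefore,
$$
\mathrm{pr}(\text{accept},T_i=1)-\mathrm{pr}(\text{accept},T_j=1)=\{uE(\hat v)-vE(\hat u)\}/2. \tag{3}
$$
Only the biases of $\hat u$ and $\hat v$ enter. Their variances are irrelevant, so $\hat u$ can be computed from a bounded number of very near neighbours.

When $s\le1$, no helpers are needed. We take one pair from each $r$-cube holding two or more candidates, retain the first $2k$ discordant pairs, and use fair coins.

Some ingredients have a history. Keeping discordant pairs is the device of von Neumann (1951), and turning an unbiased estimate into a coin is the idea behind Bernoulli factories (Keane & O'Brien, 1994). Robins et al. (2008) and Shen et al. (2020) used unusually close pairs for estimation. Hou & Li (arXiv:2610.18623) estimate conditional effects with local contrasts that cancel polynomials, and a close pair with a coarser polynomial correction appears in an unpublished two-scale variance estimator of Dobriban, Mukherjee, Robins and Wang. The new step here is to use such a contrast in the selection rule (2), where it corrects the assignment law itself.

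### 2·3. *Theoretical properties*

The following conditions are in force for all results.

*Assumption* 1. The covariates have a density between constants $f_0>0$ and $f_1<\infty$ on $[0,1]^d$.

*Assumption* 2. The smoothness satisfies $0<s<d/2$.

The density need not be known or smooth. Define
$$
\kappa=\frac{4s}{d+2s}\quad(s\le1),\qquad\qquad \kappa=\frac{2(s+1)}{d+2}\quad(s>1).
$$

THEOREM 1. *Let $k_N\to\infty$.*

(i) *If $k_N=o(N^\kappa)$, the procedure of §2·2 has size $k_N$ and $e_N\to0$. For large $N$, the distance in (1) is at most $C(k_N/N^\kappa)^{1/2}$ for every $X$, $S$ and $g\in\mathcal G$.*

(ii) *If $\liminf k_N/N^\kappa>0$, every sequence of reconstructions of size $k_N$ has $\liminf e_N>0$. If $k_N/N^\kappa\to\infty$, it has $e_N\to1$.*

Part (ii) also holds along subsequences, so $k_N=o(N^\kappa)$ is necessary and sufficient for vanishing error. It covers every design $Q$, including designs fitted to the data.

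One might hope to do better with a method that recovers no experiment at all. The next result excludes this. Let the outcomes be binary and fix $\alpha\in(0,1)$. Call a test *valid* if, under the null hypothesis $Y_i(1)=Y_i(0)$ for all $i$, it rejects with probability at most $\alpha$ for every $g\in\mathcal G$ and all fixed covariates and outcomes. Call a sequence of tests *consistent at* $\tau_N\in(0,1]$ if its power tends to one uniformly over $g\in\mathcal G$ and all outcome laws with $E\{Y_i(1)-Y_i(0)\mid X_i\}\ge\tau_N$.

THEOREM 2. *There exist valid tests that are consistent at $\tau_N$ if and only if $\tau_N^2N^\kappa\to\infty$. When they exist, the difference in means in the experiment of §2·2 provides such a test.*

This is the detection boundary of a randomized trial with $N^\kappa$ units. For $s\le1$, the rate $N^{-2s/(d+2s)}$ agrees with that of Robins et al. (2008, 2009) when one nuisance function is given smoothness zero.

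### 2·4. *Resampling the whole assignment*

Call a reconstruction *complete* if $A=\{1,\ldots,N\}$. It may hold some treatments fixed by recording them in $S$, but it may not ignore any. Conditional permutation tests, local permutation tests and approximate co-sufficient sampling are of this form. Completeness allows the test statistic to use every unit's treatment.

For $s\le1$, the procedure of §2·2 becomes complete when the other treatments are recorded, so nothing is lost. For $s>1$, define $\beta=\max(\beta_1,\beta_2,\beta_3)$, where
$$
\beta_1=\frac{4+2d(s-1)/(d+2s)}{d+2},\qquad \beta_2=\frac4{d+4-2s},\qquad \beta_3=\frac{2s}{d}.
$$

THEOREM 3. *Let $s>1$ and $k_N\to\infty$. There is a constant $C_0$ with the following properties.*

(i) *If $k_N\le N^\beta\lambda^{-C_0}$, there are complete reconstructions of size $k_N$ with $e_N\to0$.*

(ii) *If $k_N\ge N^\beta\lambda^{C_0}$, every sequence of complete reconstructions of size $k_N$ has $e_N\to1$.*

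The three exponents come from three designs. The first tilts close pairs by an estimated propensity score, as in Berrett et al. (2020) and Pimentel & Huang (2024). The second flips groups of scattered close pairs while preserving their covariate moments. The third does the same with ordinary neighbours in small regions. The last two are local versions of the conditioning of Rosenbaum (1984) and Barber & Janson (2022). By part (ii), no other design improves on the best of these by more than a logarithmic factor.

We have $\beta<\kappa$ throughout $1<s<d/2$. Indeed, $\beta_1<\kappa$ because $d/(d+2s)<1$, while $\kappa-\beta_2$ and $\kappa-\beta_3$ have the signs of $(s-1)(d-2s)$ and $d-2s$. This gap costs power. A randomization test based on $Q$ rejects only if $Q\{t:Z(t)\ge Z(T)\}\le\alpha$, where the statistic $Z$ may depend on $X$, $S$ and the observed outcomes.

COROLLARY 1. *Let $s>1$, $\alpha<1/2$ and $\tau_N^2N^\beta\lambda^{C_0}\to0$. No sequence of randomization tests based on complete reconstructions with $e_N\to0$ is consistent at $\tau_N$.*

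*Remark* 1. A discarded treatment is averaged out, so it can offset an imbalance with a fractional weight, as in (3). In a complete reconstruction every treatment changes by $0$ or $\pm1$. The main step in proving Theorem 3(ii) is to show that no such integer vector with large support balances all smooth functions on a random sample.

*Remark* 2. The guarantees condition on all $N$ covariates, as is usual in design-based inference. They concern internal validity, since the retained units need not represent the population. The discarded treatments must not be used in the analysis.

*Remark* 3. Both $\kappa$ and $\beta$ tend to one as $s\uparrow d/2$. Since Hölder classes are nested, every size $N^{1-\epsilon}$ is attainable when $s\ge d/2$. The exponents are thus determined for all $s$ and $d$. The exact logarithmic factor in Theorem 3 remains open.

## 3. NUMERICAL EXAMPLES

Table 1 evaluates the exponents. The column for uncorrected close pairs is $4/(d+2)$, the value obtained from Lipschitz continuity alone. The second row has the dimension and the order of smoothness used in the simulations of Wong & Chan (2018). When $d=5$, all three complete designs are needed: the best is the first for $1<s\le25/18$, the second for $25/18\le s\le2$, and the third for $2\le s<5/2$. These are asymptotic comparisons, and finite-sample performance is not studied here.

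Table 1. *Exponent of $N$ in the size of the recovered experiment*

| $d$ | $s$ | Close pairs | $\beta_1$ | $\beta_2$ | $\beta_3$ | $\kappa$ |
|---|---|---|---|---|---|---|
| 5 | 1.5 | 0.571 | 0.661 | 0.667 | 0.600 | 0.714 |
| 10 | 2 | 0.333 | 0.452 | 0.400 | 0.400 | 0.500 |
| 10 | 4 | 0.333 | 0.611 | 0.667 | 0.800 | 0.833 |

## SUPPLEMENTARY MATERIAL

## S1. PROOFS AND TECHNICAL RESULTS

### S1·1. *Proof of Proposition 1 and preliminary results*

*Proof of Proposition* 1. For polynomials of degree at most $\ell$, equivalence of norms gives $\sup|\nabla p|\le C\sup|p|/\gamma$ on a $\gamma$-cube. For $K$ large it follows that $\sup|p|\le2\max_l|p(X_l)|$. A linear functional bounded by $a\sup|p|$ therefore has a representation $\sum_lw_lp(X_l)$ with Euclidean norm $|w|\le2a$, and the representation of least norm is linear in the functional. Thus $|w(x)|\le2$ and $|w(x)-w(y)|\le C|x-y|/\gamma$, which gives the first two bounds.

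Since $\|\pi\|_s\le C$, the remainder $R$ of the Taylor polynomial of $\pi$ of degree $\ell$ satisfies $|R|\le C\gamma^s$ and $|\nabla R|\le C\gamma^{s-1}$ on the cube. The other bounds follow from $b(x)=\sum_lw_l(x)R(X_l)-R(x)$. □

Two standard facts will be used repeatedly. First, by Pinsker's inequality, products of Bernoulli laws with parameters $p_l$ and $q_l\in[1/4,3/4]$ satisfy
$$
d_{\rm TV}^2\le C\sum_l(p_l-q_l)^2. \tag{S1}
$$
Second, by Poissonization and thinning, the covariates of the candidates and of the helpers can be coupled to contain independent Poisson processes of intensity $f_0N/4$, with probability tending to one. It suffices to find the required pairs and stencils in these processes, for which disjoint cubes are independent. If $Nr^d\le1$, an $r$-cube holds two points of such a process with probability at least $c(Nr^d)^2$.

LEMMA S1. *Fix $g$, and let $U(t,t')=-U(t',t)$ be a function that may depend on $(X,S)$. Write $U=U(T_A,T^*)$. For every integer $M\ge1$,*
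$$
2e(g)\ge\mathrm{pr}(U>0)-\mathrm{pr}(U<0),\qquad e(g)\ge\frac M{M+1}-M\,\mathrm{pr}(U\le0).
$$

*Proof.* Take $M$ independent draws from $Q$. Replacing $T_A$ by one further draw changes the joint law by at most $e(g)$ in total variation, and makes the $M+1$ vectors exchangeable. Then $U$ is symmetric, which proves the first inequality. Say that $t$ beats $t'$ if $U(t,t')>0$. At most one vector beats all the others, so $T_A$ does so with probability at most $1/(M+1)+e(g)$. This probability is also at least $1-M\,\mathrm{pr}(U\le0)$. □

We next construct functions that change the propensity score at one unit only. Let $\psi$ be smooth, equal to one on $[-1/2,1/2]^d$, and supported in $(-1,1)^d$. For a dyadic cube $B$ with centre $x_B$ and side $\gamma$, put $z_B(x)=(x-x_B)/\gamma$ and $2B=z_B^{-1}\{(-1,1)^d\}$. Let $\mathcal P_q$ be the space of polynomials of degree at most $q$, with the Euclidean inner product of coefficients.

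For a small constant $c_1$ and $0<\delta\le c_1$, define $q$, a family $\mathcal B$ of cubes, and amplitudes $a_B$ as follows.

If $s\le1$, let $q=0$. Let $\gamma$ be the smallest power of $1/2$ with $c_1\gamma^s\ge\delta$, let $\mathcal B$ consist of the $\gamma$-cubes, and put $a_B=c_1\gamma^s$.

If $s>1$, let $q=\lceil s\rceil+1$. Let $\mathcal B$ consist of all dyadic cubes of side $\gamma\le h=N^{-1/d}$, and put $a_B=c_1\gamma^{s+1}/h$.

For $\xi_B\in\mathcal P_q$, set
$$
g_\xi(x)=\sum_{B\in\mathcal B}a_B\,\psi\{z_B(x)\}\,\xi_B\{z_B(x)\}. \tag{S2}
$$
Suppose all $|\xi_B|\le q+1$. The terms with a given side $\gamma$ overlap boundedly, so their sum has Hölder norm at most $Ca_B\gamma^{-s}$. These bounds sum to at most $Cc_1$, and we fix $c_1$ so that $g_\xi\in\mathcal G$.

Call unit $i$ *isolated* if there are $B_i\in\mathcal B$ containing $X_i$ and $p_i\in\mathcal P_q$ with $|p_i|=1$ such that $2B_i$ contains at most $q$ other units, $p_i\circ z_{B_i}$ vanishes at all of them, and $a_{B_i}p_i\{z_{B_i}(X_i)\}\ge\delta$. Fix $(B_i,p_i)$ as a function of $X$. Each cube serves at most $q+1$ units.

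LEMMA S2. *The number $n_0$ of units that are not isolated satisfies*
$$
E(n_0)\le CN^\kappa(\delta^2N^\kappa)^{\zeta},\qquad \zeta=d/\{2\min(s,1)\}.
$$

*Proof.* The bound equals $CN^2\delta^{d/s}$ if $s\le1$ and $CN^{1+s}\delta^d$ if $s>1$. If $s\le1$, a unit is isolated unless another lies within distance $C\delta^{1/s}$, which proves the claim.

Let $s>1$, so that $d\ge3$. For $z_0,\ldots,z_n\in(-1,1)^d$ with $n\le q$, let $\Gamma$ be the maximum of $p(z_0)$ over unit-norm $p\in\mathcal P_q$ that vanish at $z_1,\ldots,z_n$. We claim that
$$
\mathrm{vol}\{(z_1,\ldots,z_n):\Gamma<t\}\le Ct^d. \tag{S3}
$$
Translate $z_0$ to the origin, which changes norms by a bounded factor, and order the points so that $|z_1|\le\cdots\le|z_n|$. The polynomial $\prod_l\langle z_l-z,z_l/|z_l|\rangle$ shows that $\Gamma\ge c\prod_l|z_l|$. This settles $n\le1$.

For $n\ge2$, we may instead replace the first two factors by one affine function with unit gradient that vanishes on the line through $z_1$ and $z_2$. Its value at the origin can be taken to be the distance to that line. This distance is $|z_1^\perp||z_2|/|z_1-z_2|\ge|z_1^\perp|/2$, where $z_1^\perp$ is the component of $z_1$ orthogonal to $z_2$. Hence
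$$
\Gamma\ge c\max(|z_1||z_2|,|z_1^\perp|)\prod_{l\ge3}|z_l|.
$$
Given the other points, the values of $z_1$ with $\Gamma<t$ have volume at most $Ct^d|z_2|^{-1}\prod_{l\ge3}|z_l|^{-d}$. Integrating over $z_2,z_3,\ldots$ in turn, using $\int_{|z|\le a}|z|^{-1}dz=Ca^{d-1}$, proves (S3).

Condition on $X_i$, and let $B^{(j)}$ be the $2^{-j}h$-cube containing it. Take the first $j\ge0$ for which $2B^{(j)}$ holds at most $q$ other units. If $i$ is not isolated, their rescaled positions have
$$
\Gamma<t_j=\delta h^{-s}2^{j(s+1)}/c_1.
$$
If $j\ge1$, these units can be extended to a list of $q+1$ other units in $2B^{(j-1)}$. A union bound over lists, together with (S3), bounds the probability of this event by $C(Nh^d2^{-jd})^{q+1}t_j^d$. The same bound holds for $j=0$, because $Nh^d$ is bounded above and below. Since $q>s$, the sum over $j$ is at most $CN^s\delta^d$. □

### S1·2. *Proof of Theorems 1 and 2*

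*Proof of Theorem* 1(i). Write $k=k_N$, let $s>1$, and condition on $X$. By Proposition 1 and Hoeffding's inequality, the truncation in Step 2 acts with probability at most $2e^{-cm}$. Hence $E(\tilde\pi_i)=\pi_i+O(H^s)$, and similarly for $j$. The two estimates are independent, so
$$
E(\hat v)=v+O(H^s),\qquad E(\hat u)=u+O(rh^{s-1}),\qquad |u|\le Cr.
$$
Moreover, $\eta/2\le\hat v\le1$ and $|\hat u|\le Cr/h\to0$. Thus (2) is a probability for large $N$, and each selected pair is accepted with probability at least $c$.

Since $H^s=o(h^{s-1})$, expression (3) is $O(rh^{s-1})$. Different $H$-cubes use disjoint units. Given $(X,S)$, the orientations of the accepted pairs are therefore independent, with probabilities $1/2+O(rh^{s-1})$. By (S1),
$$
d_{\rm TV}^2\le Ckr^2h^{2s-2}\le C(k/N^\kappa)^{1+2/d}.
$$

It remains to count pairs. In the Poisson processes, each of the $K^d$ subcubes of an $H$-cube has at least $c\lambda^3$ helpers on average. With probability tending to one, every $H$-cube thus has $2m$ disjoint stencils. An $h$-cube has a stencil with probability at least $c$, independently of the candidates. Because $N^2r^dH^d\to0$, an $H$-cube contains a suitable $h$-cube with probability at least $cN^2r^dH^d$. With probability tending to one there are then at least $cc_0k$ usable cubes, where $c$ does not depend on $c_0$. For $c_0$ large, $2k$ pairs are retained with probability tending to one. Then $D/2$ is binomial with parameters $2k$ and $1/2$, which gives size $k$.

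If $s\le1$, the same count gives $2k$ discordant pairs. Their orientations are independent with probabilities $1/2+O(r^s)$, even given all other treatments. By (S1), $d_{\rm TV}^2\le Ckr^{2s}\le C(k/N^\kappa)^{1+2s/d}$. □

*Proof of Theorem* 1(ii). Draw $g$ from (S2), with the $\xi_B$ independent and uniform on the unit ball of $\mathcal P_q$. This prior does not depend on $X$. For $t,t'\in\{0,1\}^A$, let $I(t,t')$ consist of the isolated units at which they differ, keeping only the smallest index among units served by the same cube. Define the antisymmetric function
$$
U(t,t')=\sum_{i\in I(t,t')}(t_i-t_i')\,\mathrm{sign}\langle\xi_{B_i},p_i\rangle .
$$

Condition on $(X,T,S,T^*)$. The posterior of $\xi$ is the same as that given $(X,T)$. Fix $i\in I(T_A,T^*)$, so that $T_i-T_i^*=2T_i-1$, and condition further on all $\xi_B$ with $B\ne B_i$. The density of $\xi_{B_i}$ is proportional to a product of at most $q+1$ Bernoulli likelihoods, each in $[\eta,1]$.

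Reflect $\xi_{B_i}$ in the hyperplane orthogonal to $p_i$. This preserves the prior, moves $g(X_i)$ by at least $2\delta|\langle\xi_{B_i},p_i\rangle|$, and leaves $g$ unchanged at every other unit. If $(2T_i-1)\langle\xi_{B_i},p_i\rangle>0$, the reflection lowers the product of likelihoods by at least $c\delta|\langle\xi_{B_i},p_i\rangle|$. On integrating, the $i$th summand of $U$ has conditional mean at least $c\delta$.

The other summands are functions of the conditioning variables. By sequential coupling, $U$ is stochastically at least a sum of $n$ independent signs with mean $c\delta$, where
$$
n=|I(T_A,T^*)|\ge(D-n_0)/(q+1).
$$

Write $k_N=aN^\kappa$, and choose $\delta$ so that $\delta^2N^\kappa=(\epsilon a)^{1/\zeta}$. Lemma S2 gives $E(n_0)\le C\epsilon k_N$, while $k_N\delta^2=a(\epsilon a)^{1/\zeta}$. We may always decrease $k_N$.

For the first claim, take $a$ constant and $\epsilon$ a small constant. With probability at least $1/2$ we have $n\ge k_N/(2q+2)$. The conditional mean of $\mathrm{sign}(U)$ is always nonnegative, and on this event it is bounded away from zero by the Berry–Esseen theorem. Average the first inequality of Lemma S1 over $\xi$.

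For the second claim, take $a\to\infty$ with $a\le\lambda$, and $\epsilon=a^{-1/2}$. Then $n\delta^2\to\infty$ in probability, so $\mathrm{pr}(U\le0)\to0$. Average the second inequality of Lemma S1, and let $N$ and then $M$ tend to infinity. □

*Proof of Theorem* 2. Suppose $\tau_N^2N^\kappa\to\infty$. Choose $k=o(N^\kappa)$ with $k\tau_N^2\to\infty$, and apply §2·2. Reject when the sum of $(T_i-T_j)(Y_i-Y_j)$ over the retained pairs exceeds $\{4k\log(2/\alpha)\}^{1/2}$. Under the null hypothesis and fair coins, Hoeffding's inequality bounds the rejection probability by $\alpha/2$. The bound in Theorem 1(i) holds for every $X$, so the test is valid for large $N$; for the other $N$, never reject. Under the alternative and fair coins, the summands are independent given $(X,S)$, bounded by one, and have mean at least $\tau_N$. Consistency follows from Theorem 1(i).

Conversely, suppose that $\tau^2N^\kappa$ is bounded along a subsequence, where $\tau=\tau_N$. Consider the alternative in which $g=0$ and, independently of the covariates,
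$$
Y_i(1)\sim\mathrm{Ber}\{(1+\tau)/2\},\qquad Y_i(0)\sim\mathrm{Ber}\{(1-\tau)/2\}. \tag{S4}
$$
Under its law $P_1$ given $X$, the $Y_i$ are fair coins and $\mathrm{pr}(T_i=Y_i\mid Y_i)=(1+\tau)/2$.

Put $\delta=\log\{(1+\tau)/(1-\tau)\}$. Given $X$, construct a mixture $P_0$ of null laws by first drawing the outcomes as independent fair coins. In (S2), take
$$
\xi_B=\sum_{i:B_i=B}\frac{(2Y_i-1)\delta\,p_i}{a_Bp_i\{z_B(X_i)\}},
$$
where the sum is over isolated units. Then $|\xi_B|\le q+1$, so $g_\xi\in\mathcal G$. This function equals $(2Y_i-1)\delta$ at isolated units and zero at the others.

Both $P_0$ and $P_1$ are products over units, and they agree at every isolated unit. Direct calculation at the other units gives $E_{P_1}\{(dP_0/dP_1)^2\}=(1-\tau^2)^{-n_0}$. For a valid test, the Cauchy–Schwarz inequality yields
$$
(1-\alpha)^2\le(1-\tau^2)^{-n_0}P_1(\text{accept}).
$$
By Lemma S2, $\tau^2E(n_0)$ is bounded. The probability of acceptance is therefore bounded away from zero along the subsequence. □

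### S1·3. *Proof of Theorem 3 and Corollary 1*

*Proof of Theorem* 3(i). In each construction, take $S=T$ if the covariates do not contain the required configuration.

*Exponent $\beta_1$.* Select $2k$ discordant pairs of candidates as for $s\le1$, and record everything except their orientations. Put $H=N^{-1/(d+2s)}$. With probability tending to one, each $H$-cube has at least $cH^{-2s}$ disjoint stencils. Let $\bar\pi$ be the average of $\hat\pi$ over them. For a pair in the cube, put $\hat u=\bar\pi(X_i)-\bar\pi(X_j)$, and form $\hat v$ from the truncated values of $\bar\pi(X_i)$ and $\bar\pi(X_j)$ as in Step 2. Let $Q$ orient the pairs independently, treating unit $i$ with probability $1/2+\hat u/(2\hat v)$. This probability is $1/2+O(r/H)=1/2+o(1)$, so the size is $k$.

The true probability is $1/2+u/(2v)$. Given $X$, the selection of pairs is independent of the helpers' treatments. Proposition 1 gives $E(\hat u-u)^2\le Cr^2H^{2s-2}$ and $E(\hat v-v)^2\le CH^{2s}$. Since $|u|\le Cr$, (S1) yields
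$$
e_N^2\le Ckr^2H^{2s-2}\le C(k/N^{\beta_1})^{1+2/d}.
$$

*Exponents $\beta_2$ and $\beta_3$.* Let $\rho=k\lambda^4$ or $\rho=N$, and put
$$
r=(\rho/N^2)^{1/d},\qquad H=(\lambda^3/\rho)^{1/d},\qquad m=\lceil\lambda^2\rceil.
$$
In the Poisson process, an $H$-cube contains on average at least $c\lambda^3$ $r$-cubes that hold two candidates. With probability tending to one, every $H$-cube thus contains $m$ disjoint pairs of diameter at most $Cr$. Choose $k$ of these cubes, and call the $m$ pairs in each a block.

Record the treatments outside the blocks and the sum of treatments in each pair. For each block, lying in a cube $B$, record also
$$
\sum_{i\in\text{block}}T_i\big\lfloor N^2z_B(X_i)^\alpha\big\rfloor\qquad(|\alpha|\le\ell). \tag{S5}
$$
Let $Q$ be uniform on the assignments that agree with the record.

The true conditional law is proportional to $\exp\{\sum_it_ig(X_i)\}$ on the same set, and both laws are products over blocks. Within a block, expand $g$ to degree $\ell$. Over the permitted assignments, the polynomial part of the exponent varies by at most $CmN^{-2}$, by (S5). The remainder varies by at most $CmrH^{s-1}$, because treatments move only within pairs, and this second bound dominates the first. An exponential tilt whose exponent has range $a$ has Kullback–Leibler divergence at most $a^2$. Hence
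$$
e_N^2\le Ckm^2r^2H^{2s-2}\le\lambda^Ck\rho^{(4-2s)/d}N^{-4/d}.
$$
For $C_0$ large this tends to zero if $\rho=k\lambda^4$ and $k\le N^{\beta_2}\lambda^{-C_0}$, or if $\rho=N$ and $k\le N^{\beta_3}\lambda^{-C_0}$.

To check the size, note that a block has at least $cm$ discordant pairs, except with probability $e^{-cm}$. Given such pair sums, each assignment in the block has probability at most $e^{-cm}$. The vector (S5) takes at most $N^C$ values. The probability that fewer than $N^2$ assignments in the block agree with the record is therefore at most $N^Ce^{-cm}$. By a union bound, $T^*$ differs from $T$ in every block with probability tending to one. □

For the converse, we may assume $N^\beta\lambda^{C_0}\le k\le N$. Let $\theta=\lambda^{-C_1}$, where $C_1$ is chosen below and does not depend on $C_0$. Put
$$
\varepsilon=\lambda^2/(\theta k^{1/2}),\qquad H=\min\{k^{-1/d},N^{-1/(d+2s)}\},
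$$
and now let $h$ be the smallest power of $1/2$ exceeding $\varepsilon^{1/s}$. For $C_0$ large,
$$
Nh^d\le\lambda^{-2},\qquad N^2\varepsilon^dH^{(1-s)d}\le k\lambda^{-2},\qquad N^2\varepsilon^d\gamma^{(2-s)d}\le\lambda^{-2}\quad(h\le\gamma\le H). \tag{S6}
$$
The first inequality follows from $\beta\ge\beta_3$, and implies $h<H$. The second follows from $\beta\ge\max(\beta_1,\beta_2)$, because its left side divided by $k$ is at most
$$
C(\lambda^2/\theta)^dN^2k^{-1-d/2}\max\{k^{s-1},N^{d(s-1)/(d+2s)}\}.
$$
The third need only be checked at the endpoints. At $\gamma=h$ it follows from the first and $\varepsilon<h^s$. At $\gamma=H$ it follows from the second and $kH^d\le1$. Since $h\ge N^{-1/2}$, there are at most $\lambda$ dyadic lengths in $[h,H]$.

We use shifted dyadic grids, as in Chan (1998). Let $\nu$ be the least odd integer above $\lambda^3$. For $\sigma=0,\ldots,\nu-1$, translate the dyadic cubes of $\mathbb R^d$ with sides $\gamma\in[h,H]$ by $(\sigma/\nu,\ldots,\sigma/\nu)$. Those that meet $[0,1]^d$ are the *$\sigma$-cells*. The *margin* of a cell consists of its points at distance less than $\gamma/\nu$ from its boundary.

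For each cell $B$, take a smooth $\chi_B$ with values in $[0,1]$ that is supported inside $B$, equals one on $B$ outside the margin, and has $j$th derivatives of order $(\nu/\gamma)^j$. Let $\Phi$ be the family, over all shifts and cells, of the functions
$$
\theta\gamma^s\chi_B(x),\qquad \theta\gamma^{s-1}\chi_B(x)(x-x_B)_j\quad(j=1,\ldots,d).
$$
The following lemma is proved in §S1·4.

LEMMA S3. *With probability tending to one, every $\Delta\in\{-1,0,1\}^N$ with at least $k$ nonzero entries satisfies*
$$
\sum_{\phi\in\Phi}\Big\{\sum_i\Delta_i\phi(X_i)\Big\}^2\ge\lambda .
$$

*Proof of Theorem* 3(ii). Draw $g=\sum_\phi\xi_\phi\phi$ with independent standard normal coefficients. Each point lies in the supports of at most $C\lambda^4$ functions, and $\|\phi\|_s\le C\theta\nu^{s+1}$. As $|\Phi|\le N^C$, we have $\max|\xi_\phi|\le\lambda$ with probability tending to one. Thus $\mathrm{pr}(g\in\mathcal G)\to1$ for $C_1$ large.

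With probability tending to one, every cube of side $N^{-1/(d+2s)}$ holds at most $CN^{2s/(d+2s)}$ units. Then $\sum_i\phi(X_i)^2\le C\theta^2$ for every $\phi$. By the Cauchy–Schwarz inequality, every unit vector $(v_\phi)$ satisfies
$$
\sum_i\Big\{\sum_\phi v_\phi\phi(X_i)\Big\}^2\le C\lambda^4\theta^2\le1. \tag{S7}
$$

Given $X$, let $W(t,t')=\mathrm{pr}(T^*=t'\mid T=t)$, which does not depend on $g$. Let $J_g(t,t')=\mathrm{pr}_g(T=t)W(t,t')$, and define the antisymmetric function $U(t,t')=\log\{J_g(t,t')/J_g(t',t)\}$, with $0/0=1$. Summing over pairs $(t,t')$ gives $\mathrm{pr}_g(U<-a)\le e^{-a}$. Also,
$$
U=\langle\xi,\mu\rangle+\log\frac{W(T,T^*)}{W(T^*,T)},\qquad \mu_\phi=\sum_i(T_i-T_i^*)\phi(X_i).
$$

Condition on $(X,T,T^*)$, where $D\ge k$ and $X$ satisfies (S7) and the conclusion of Lemma S3. Then $|\mu|^2\ge\lambda$, and the last term of $U$ is fixed. Condition also on the component of $\xi$ orthogonal to $\mu$. By (S7), the log posterior density of $\langle\xi,\mu\rangle/|\mu|$ has second derivative at least $-2$. Expanding about its mode and integrating shows that this density is at most one. The conditional probability that $|U|\le a$ is therefore at most $2a\lambda^{-1/2}$. Taking $a=\lambda^{1/4}$ gives, on average over the prior,
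$$
\mathrm{pr}(U\le0,\ D\ge k)\to0. \tag{S8}
$$
If the reconstructions have size $k$, then $\mathrm{pr}(U\le0)\to0$, and Lemma S1 gives $e_N\to1$. □

*Proof of Corollary* 1. Take $k=\lceil N^\beta\lambda^{C_0}\rceil$ and the preceding prior. Apply the first inequality of Lemma S1 to the function that equals $U$ when $D\ge k$ and zero otherwise. With (S8) and $e_N\to0$, this gives $\mathrm{pr}(D\ge k)\to0$.

Generate the outcomes from (S4). Replacing $Y_i$ by a fair coin wherever $T_i\ne T_i^*$ changes the joint law by at most $\mathrm{pr}(D\ge k)+C\tau_Nk^{1/2}=o(1)$ in total variation. After this change, the conditional law of the outcomes is symmetric in $(T,T^*)$. Hence $\mathrm{pr}\{Z(T)>Z(T^*)\}\le1/2+o(1)$. Given rejection, this event has probability at least $1-\alpha$. The average power is thus at most $1/\{2(1-\alpha)\}+o(1)$, which is bounded away from one. □

### S1·4. *Proof of Lemma S3*

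*Proof of Lemma* S3. We show that a counterexample must satisfy many linear constraints on the covariates, and then apply a union bound.

*Step 1: most cells are balanced.* Suppose that $\Delta$ has a support of $n\ge k$ units and violates the conclusion. Since $\nu$ is odd, the shifts $\sigma/\nu$ are equally spaced modulo any dyadic length. For a given point and length, at most $2d$ shifts therefore place the point in a margin. Hence there is a $\sigma$ for which at most $2d\lambda n/\nu$ of the $\sigma$-cells have a support unit in their margin. Fix this $\sigma$.

At most $\lambda/(\theta\varepsilon)^2=k/\lambda^3$ functions have $|\sum_i\Delta_i\phi(X_i)|>\theta\varepsilon$. Thus all but $Cn/\lambda^2$ of the $\sigma$-cells are *balanced*, meaning that
$$
\Big|\sum_{X_i\in B}\Delta_i\Big|\le\varepsilon\gamma^{-s},\qquad \Big|\sum_{X_i\in B}\Delta_i(X_i-x_B)\Big|_\infty\le\varepsilon\gamma^{1-s}. \tag{S9}
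$$
Call the cells of side $h$ leaves. Since $\varepsilon h^{-s}<1$, a balanced leaf that contains a support unit contains at least two.

Fix an ordering of all leaves, and let $F$ be the set of leaves that contain support units. For $a\in F$, let $B_a$ be the largest cell in which $a$ is the first member of $F$, and let $\gamma_a$ be its side. These cells are distinct and depend only on $F$. Moreover,
$$
a'\subset B_a,\quad a'\in F\setminus\{a\}\quad\Longrightarrow\quad B_{a'}\subsetneq B_a. \tag{S10}
$$
Let $F'$ consist of the $a\in F$ for which both $a$ and $B_a$ are balanced, and let $n_a$ be the number of support units in $a$. Then
$$
|F\setminus F'|\le Cn/\lambda^2,\qquad n=\sum_{a\in F}n_a\ge2|F|-|F\setminus F'|. \tag{S11}
$$

*Step 2: the probability of one pattern.* Fix $\sigma$, $n$, $F$, $F'$ and $(n_a)$ satisfying (S11). The units in each leaf and their signs can be listed in at most $(2N)^n$ ways. For a given list, consider the set of positions for which the units lie in their assigned leaves and the second inequality of (S9) holds in $B_a$ for all $a\in F'$.

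To bound its volume, select one unit from each $a\in F'$ and integrate out their positions in decreasing order of $\gamma_a$. By (S10), the unit selected from $a$ appears in none of the constraints that remain except that for $B_a$. That constraint confines it to a cube of side $2\varepsilon\gamma_a^{1-s}$. The volume is therefore at most $h^{dn}\prod_{a\in F'}y_a$, where $y_a=(2\varepsilon\gamma_a^{1-s}/h)^d$. With $x=2f_1Nh^d$, the probability that the pattern occurs is at most
$$
x^n\prod_{a\in F'}y_a\le2^n\,x^{(n-2|F|)_+}\prod_{a\in F}(x^2y_a). \tag{S12}
$$
The inequality holds for large $N$ by (S11), because $N^{-C}\le x\le1$ and $y_a\ge N^{-C}$.

Put $\omega_a=(h/\gamma_a)^d$ if $\gamma_a<H$, and $\omega_a=kh^d$ if $\gamma_a=H$. By (S6), $x\le C\lambda^{-2}$ and $x^2y_a\le C\lambda^{-2}\omega_a$. Let $t=2^{-d-2}/\lambda$. Since $(n-2|F|)_++|F|\ge n/2$, expression (S12) is at most
$$
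(C/\lambda)^{n/2}\prod_{a\in F}(t\omega_a). \tag{S13}
$$

*Step 3: summing over patterns.* Within a cell of side $\gamma$, sum the quantity
$$
(h/\gamma)^d\prod_{a\in F,\ a\text{ not first in }F}(t\omega_a)
$$
over all nonempty sets $F$ of its leaves. Let $V_\gamma$ be the largest value of this sum over cells of side $\gamma$. Then $V_h=1$.

In a cell of side $2\gamma$, the first leaf lies in one of $2^d$ children, which contributes a factor of at most $2^{-d}V_\gamma$. Each other child either is empty or equals $B_a$ for its own first leaf $a$, and so contributes at most $1+tV_\gamma$. Therefore
$$
V_{2\gamma}\le V_\gamma(1+tV_\gamma)^{2^d}.
$$
There are at most $\lambda$ lengths, so induction gives $V_\gamma\le\exp(2^{d+1}t\lambda)<2$ for all of them. There are at most $(2/H)^d$ cells of side $H$, whence
$$
\sum_F\prod_{a\in F}(t\omega_a)\le(1+2tkH^d)^{(2/H)^d}\le2^k\le2^n .
$$
Given $F$ and $n$, there are at most $2^n$ choices of $F'$ and at most $2^n$ choices of $(n_a)$. By (S13), a counterexample exists with probability at most
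$$
\nu\sum_{n\ge k}8^n(C/\lambda)^{n/2},
$$
which tends to zero. □
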